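# Sparse Coding with Few Samples, Beyond Square-Root Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

*Sparse coding* asks for a dictionary of $m$ vectors in $\mathbb R^n$ such that every sample is a combination of about $k$ of them. For $\mu$-incoherent dictionaries with $m=O(n)$, Arora, Ge, Ma and Moitra gave a neurally plausible update rule that works up to sparsity $\sqrt n/(\mu\log n)$, uses $\widetilde O(mk)$ samples per step and reaches error $O(\sqrt{k/n})$. Later work improved some of these bounds while leaving the others unchanged or worse. Here we give a neurally plausible rule that works up to sparsity of order $n/(\mu^2\log n)$, uses $\widetilde O(m)$ samples *in total*, and converges geometrically to the exact dictionary. This number of samples is optimal up to logarithmic factors. We also give a polynomial time initialization that uses $\widetilde O(m+k^2)$ samples and, for independent or uniformly random supports, works up to sparsity $n/(\mu^2\,\mathrm{polylog}\,n)$. The combined algorithm is nearly sample-optimal in the square-root regime. At nearly linear sparsity it uses $\widetilde O(n^2)$ samples, where the spectral algorithm of Novikov and White uses about $n^4$.

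## 1 Introduction

In *sparse coding*, or *dictionary learning*, we observe vectors $y=Ax$, where $A$ is an unknown $n\times m$ matrix and $x$ is a random vector with about $k$ nonzero entries. The goal is to find $A$. The case of most interest is the *overcomplete* one, $m>n$. Olshausen and Field [OF97] proposed the problem as a model of the visual cortex, together with a heuristic for it. One keeps an estimate $B$, decodes each sample into a sparse vector $z$ with $Bz\approx y$, and moves $B$ in the direction $(y-Bz)z^T$. Each entry of this direction is a product of two neuron activities, so the rule can run on a simple network.

Arora, Ge, Ma and Moitra [AGMM15] proved that a rule of this kind converges to a neighborhood of $A$, and they showed how to initialize it. They closed by asking how to get past sparsity $\sqrt n$, and whether such heuristics use the optimal number of samples.

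**Sparsity vs Samples.** The two questions appear to pull against each other. As $k$ grows, each column is seen against the background of more columns, and the known guarantees beyond $\sqrt n$ pay for this with many more samples. We show that near the solution there is nothing to pay: $\widetilde O(m)$ samples suffice, up to nearly linear sparsity and for every accuracy. Finding a starting point costs an additional $\widetilde O(k^2)$ samples.

### 1.1 Recent Work

The table compares local guarantees, that is, guarantees from a good starting point. It takes $m=O(n)$ and omits constant factors.

| | sparsity | samples | final error |
|---|---|---|---|
| [AGMM15], neural rule | $\sqrt n/(\mu\log n)$ | $\widetilde O(mk)$ per step | $\sqrt{k/n}$ |
| [AGMM15], unbiased rule | $\sqrt n/(\mu\log n)$ | polynomial | $n^{-\omega(1)}$ |
| Nguyen, Wong, Hegde [NWH19] | $\sqrt n/(\mu\log n)$ | $\widetilde O(m)$ per step | bias remains |
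| Rambhatla, Li, Haupt [RLH19] | $\sqrt n/(\mu\log n)$ | $\widetilde O(mk^2)$ per step | tends to $0$ |
| Schnass [Sch18] | nearly linear | $\widetilde O(m/\epsilon^2)$ | $\epsilon\ge 1/\mathrm{poly}(n)$ |
| Ruetz, Schnass [RS23] | $n/\log(n/\epsilon)$ | $\mathrm{poly}(m)/\epsilon^2$ per step | $\epsilon$ |
| Theorem 2 | $n/(\mu^2\log n)$ | $\widetilde O(m)$ in total | tends to $0$ |

The model of [RS23] is broader than ours in other respects. It allows larger coherence, $m\gg n$, and very uneven use of the columns.

Among algorithms that need no starting point, the clustering methods of [AGM14, AAJNT14] run in polynomial time when $k$ is polynomially smaller than $\sqrt n$. The initialization of [AGMM15] uses $\widetilde O(mk)$ samples for $k$ up to about $\sqrt n/(\mu\log^3n)$, and [NSH18] showed that all but $\widetilde O(m)$ of these may be partially observed. For *square* dictionaries and $k=O(\sqrt n)$, $O(n\log n)$ samples suffice [Ada16, BN16].

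Beyond $\sqrt n$, Awasthi and Vijayaraghavan [AV18] reach sparsity about $n^{2/3}$. Tensor methods [AGJ14] and sum-of-squares methods [BKS15, MSS16] go further, and give approximate recovery from polynomially many samples. The closest work is that of Novikov and White [NW23]. They learn nearly tight frames with the restricted isometry property up to sparsity about $n/\log^6n$. They report a sample complexity of about $n^4$ there, suggest that it eases to about $n$ at $k\approx\sqrt n$, and propose $n^3$ as a target for future work. Recently, Christie et al. [CMNPT26] analyzed an iteration from a random start, for orthonormal dictionaries and a data set containing all $\binom mk$ binary codes.

### 1.2 Model, Notation and Results

The dictionary $A$ has $m\ge n$ unit columns $A_i$ and spectral norm $\|A\|=O(1)$, which forces $m=O(n)$. It is *$\mu$-incoherent* for some $\mu\ge1$, meaning that $|\langle A_i,A_j\rangle|\le\nu:=\mu/\sqrt n$ for $i\ne j$. These are the assumptions on $A$ in [AGMM15]. As there, $O^*(\cdot)$ hides a sufficiently small constant. We assume throughout that
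$$1\le k\le O^*\!\left(\frac{n}{\mu^2\log n}\right).$$
We put $\rho=k/m$, so that $\rho\le k\nu^2\le1/\log n$.

*With high probability* (whp) means with probability $1-n^{-c}$, where the constant $c$ can be made as large as we wish by adjusting hidden constants. We take $n$ to be large, and we use union bounds over polynomially many events without comment.

**Our Model.** Samples $y=Ax$ are independent. Let $S=\mathrm{supp}(x)$, $q_i=\Pr[i\in S]$ and $q_{ij}=\Pr[i,j\in S]$. Let $\Xi$ be the matrix with zero diagonal and $\Xi_{ij}=(q_{ij}-q_iq_j)/\rho$ for $i\neq j$.

1. We have $q_i=\Theta(\rho)$, $q_{ij}=O(\rho^2)$ for $i\ne j$, and whp $|S|=O(k)$.
2. For $i\in S$ we have $x_i=\xi_i$. The $\xi_i$ are independent of each other and of $S$, have mean zero and variance one, are $O(1)$-subgaussian, and satisfy $|\xi_i|\ge C$ for a constant $C>0$.
3. The rows of $\Xi$ have Euclidean norm $O(1/\log n)$, and whp $\|A_S^TA_S-I\|\le1/2$.

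Conditions 1 and 2 are the model of [AGMM15] in the form used by its proofs, which take the values to be independent and leave out additive noise. In the range $k=O(\sqrt n/(\mu\log n))$ of that paper, Condition 3 is automatic. Indeed, the rows of $\Xi$ have norm $O(\rho\sqrt m)$, and $\|A_S^TA_S-I\|\le|S|\nu$. Condition 3 is also automatic in our whole range for the following distributions (Appendix B).

**Definition 1.** The support is *product-like* if $|\Xi_{ij}|=O(1/m)$ and $\Pr[S=T]\le n^{O(1)}\Pr[S_0=T]$ for all $T$, where $S_0$ contains each index independently with some probability $O(\rho)$.

Independent coordinates are product-like, even with unequal rates. So is a uniformly random set of size $k$.

A matrix $B$ is *$\delta$-close* to $A$ if $\|B_i-A_i\|\le\delta$ for all $i$, after permuting columns and changing signs. We always relabel so that no permutation or sign change is needed. The algorithms know $m$, $k$ and the constants of the model.

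**Main Theorems.** In Sections 3 and 4 we prove:

**Theorem 2.** *There is a neurally plausible algorithm that, started from any matrix that is $O^*(1/\sqrt{\log n})$-close to $A$, draws $O(m\log^5n)$ samples in total and whp converges to $A$ at a geometric rate. For every $\epsilon\in(0,1/2)$ it reaches error $\epsilon$ in $O(\log(n/\epsilon))$ steps and $\widetilde O(m^2n\log^2(1/\epsilon))$ arithmetic operations.*

The starting condition is also weaker than in [AGMM15], which requires $O^*(1/\log n)$-closeness and a bound on the spectral norm. In Section 5 we show how to meet it.

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. Suppose that either*

- *(a) $k\le\sqrt n/(\mu\log^3n)$, or*
- *(b) the support is product-like and $k\le n/(\mu^2\log^{c_0}n)$.*

*Then there is an algorithm that draws $p=\widetilde O(m+k^2)$ samples, runs in time $\widetilde O(mn^2p)$, and whp returns a matrix that is $O(1/\log n)$-close to $A$.*

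Together, the two theorems learn $A$ from scratch, to any accuracy, from $\widetilde O(m+k^2)$ samples. Unlike [NW23], we need neither the restricted isometry property nor a nearly tight frame. Our exponent $c_0$ is much larger than theirs, and we have not tried to optimize it. Finally, Appendix D gives a lower bound.

**Theorem 4.** *Let $A$ be a uniformly random rotation of any dictionary in our model. An algorithm that draws at most $m/(2\|A\|^2)$ samples returns a matrix that is $1/2$-close to $A$ with probability $e^{-\Omega(n)}$.*

Thus the combined algorithm is sample-optimal up to logarithmic factors whenever it applies and $k=\widetilde O(\sqrt n)$. We do not prove that the term $k^2$ is necessary.

## 2 Our Framework, and an Overview

Both of our algorithms average rank-one matrices over a batch of $p$ samples. We write $\widehat{\mathbf E}$ for this average. We write $D=D_S$ for the diagonal matrix that indicates $S$, and $Q=\mathrm{diag}(q_i)$. Then $\mathbf E[xx^T\mid S]=D$ and $\mathbf ED=Q$. Whp $\|x\|_\infty^2=O(\log n)$, and hence $\|x\|^2$ and $\|y\|^2$ are $O(k\log n)$.

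We use three tools. The first is the Cauchy–Schwarz inequality for random matrices:
$$\|\mathbf E[XY^T]\|^2\le\|\mathbf E[XX^T]\|\cdot\|\mathbf E[YY^T]\|.\tag{1}$$
The second accounts for all sampling errors, and is proved in Appendix D.

**Lemma 5.** *Let $w$ be a random scalar and $X,Y$ random matrices of polynomial size, possibly dependent, with $\mathbf E\|wXY^T\|^2\le n^{O(1)}$. Suppose that $\|\mathbf EXX^T\|$ and $\|\mathbf EYY^T\|$ are $O(\rho)$, and that whp $|w|\le1$ and $\|X\|^2,\|Y\|^2\le R$, where $R\ge1$. If $R\log n/\rho\le p\le n^{O(1)}$, then whp*
$$\|(\widehat{\mathbf E}-\mathbf E)[wXY^T]\|=O\big(\sqrt{\rho R\log n/p}\big).$$

The third says that averaging over the support suppresses off-diagonal entries. The symbol $\circ$ denotes the entrywise product.

**Lemma 6.** *For every $m\times m$ matrix $M$ we have $\mathbf E[DMD]=\mathrm{diag}(q_iM_{ii})+N$, where $\|N\|=O(\rho/\log n)\|M\|$ and each column satisfies $\|N_i\|=O(\rho^2)\|M_i\|$.*

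**Proof.** The matrix $N$ has zero diagonal and off-diagonal entries $q_{ij}M_{ij}$, which gives the column bound. Also
$$N=QMQ-\mathrm{diag}(q_i^2M_{ii})+\rho\,\Xi\circ M.$$
The first two terms have norm $O(\rho^2)\|M\|$. For unit vectors $u,v$, Condition 3 gives
$$u^T(\Xi\circ M)v\le\Big(\sum_{i,j}u_i^2\Xi_{ij}^2\Big)^{1/2}\Big(\sum_{i,j}M_{ij}^2v_j^2\Big)^{1/2}=O(\|M\|/\log n).\qquad\blacksquare$$

### An Overview of the Two Algorithms

For the update rule, we decode by least squares on the thresholded support, as in [Sch18, RS23]. We compute the solution by a feedback loop, in the spirit of [RLH19]. The residual, and with it the sampling error, is then proportional to the current error $\Delta=A-B$. By Lemma 5, $\widetilde O(m)$ samples make the sampling error a small fraction of $\|\Delta\|$. Neither the column-wise error nor $\|\Delta\|$ is shown to contract by itself, but a weighted sum of the two does. Once the error is polynomially small, the update is essentially a fixed linear map, and a single batch can be reused forever.

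For the initialization, we reweight samples by their correlation with a fixed sample $u$. This idea comes from [AGMM15]. Following [NW23], we use it to find the span of the columns that appear in $u$, and we then intersect such spans. The obstacle is that the weight $\langle u,y\rangle^2$ is very noisy when $k\gg\sqrt m$, because of cross terms between different columns. Our new step is to *learn a better weight*. We use the data to transform $uu^T$ into a matrix $G$ such that $y^TGy$ carries the same signal with much smaller variance. Each stage halves the excess noise, and no stage needs more than $\widetilde O(m+k^2)$ samples.

## 3 A Neurally Plausible Algorithm Without Bias

Algorithm 1 uses batches of $p=\lceil m\log^4n\rceil$ samples and a learning rate $\eta=\Theta(m/k)$ with $\eta q_i\le1$ for all $i$. The operation $\mathrm{normalize}$ scales each column to unit length, and $\mathrm{threshold}_{C/2}$ sets to zero the entries of magnitude below $C/2$. The parameters $T_0=\Theta(\log n)$ and $J_s=\Theta(s+\log n)$ have sufficiently large hidden constants. Appendix E describes a network for the algorithm.

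> **Algorithm 1: Hebbian Updates with Feedback**
>
> **Initialize** $B$, with unit columns, $O^*(1/\sqrt{\log n})$-close to $A$.
>
> **Warm up.** Repeat $\lceil\log_2m\rceil$ times, each time with a fresh batch:
> $$B\leftarrow\mathrm{normalize}\big(\widehat{\mathbf E}[\,y\,\mathrm{threshold}_{C/2}(B^Ty)^T]\big).$$
> Call the result $B^0$.
>
> **Repeat** for $s=0,1,2,\dots$, with a fresh batch if $s\le T_0$ and with the batch of step $T_0$ otherwise:
>
> - **Decode:** for each $y$ let $\widehat S=\{i:|\langle B^s_i,y\rangle|\ge C/2\}$. Starting from $z=0$, apply $z\leftarrow z+D_{\widehat S}(B^s)^T(y-B^sz)$ a total of $J_s$ times.
> - **Update:** $B^{s+1}=\mathrm{normalize}\big(B^s+\eta\,\widehat{\mathbf E}[(y-B^sz)z^T]\big)$.

**Theorem 7.** *There is a constant $a\in(0,1]$ such that whp, for all $s\ge0$ simultaneously,*
$$\|B^s-A\|_F\le\sqrt m\,(1-a/4)^s.$$

Theorem 2 follows. Normalizing the starting point at most doubles its column errors, the algorithm draws $O(\log n)$ batches, and step $s$ costs $O((m+kJ_s)np)$ operations.

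In Sections 3 and 4 we may assume that $|S|=O(k)$ and $\|A_S^TA_S-I\|\le1/2$ *always* hold. To arrange this, replace every offending support by the empty set. Whp this affects none of the samples drawn, and it changes each $q_i$ and $q_{ij}$ by a negligible amount. We fix a constant $a>0$ with $a\le\eta q_i\le1$ for all $i$.

The first fact we need is that thresholding finds the support. The proof is in Appendix A.

**Lemma 8.** *If $B$ is fixed and $\delta$-close to $A$, then whp*
$$\|B^Ty-x\|_\infty=O\big((\delta+\nu\sqrt k)\sqrt{\log n}\big).$$
*For $\delta=O^*(1/\sqrt{\log n})$ this is at most $C/4$, and thresholding returns $S$.*

The warm-up converts column-wise closeness into closeness in spectral norm.

**Lemma 9.** *Whp $\|B^0-A\|=O(1/\log n)$.*

**Proof.** Consider one warm-up step, from a matrix $B$ with unit columns that is $O^*(1/\sqrt{\log n})$-close to $A$. By Lemma 8, whp every sample in the batch is decoded as $z=DB^Ty$. We have $\mathbf E[yz^T]=A\,\mathbf E[DA^TBD]$, and
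$$\mathbf E[zz^T]=\mathbf E[DB^TADA^TBD]\preceq\|A\|^2\|B\|^2Q,\qquad\mathbf E[z_i^2]\le q_i\|A\|^2.$$
Whp $\|z\|^2=O(k\log n)$. Apply Lemma 6 with $M=A^TB$. Then apply Lemma 5 with $X=y$ and $R=O(k\log n)$, once for $Y=z/\|B\|$ and once for each $Y=z_i$. This gives
$$\widehat{\mathbf E}[yz^T]=A\,\mathrm{diag}(q_i\langle A_i,B_i\rangle)+W,\qquad\|W\|=O\Big(\frac{\rho\|B\|}{\log n}\Big),\qquad\|W_i\|=O\Big(\frac{\rho}{\log n}\Big).$$
Divide column $i$ by $q_i\langle A_i,B_i\rangle=\Theta(\rho)$. The remaining normalization multiplies it by $1+O(1/\log n)$. So the new matrix $B^+$ is $O(1/\log n)$-close to $A$, and the argument can be repeated. Since $\|B\|\ge1$, we also get
$$\|B^+-A\|=O(\|B\|/\log n)\le O(1/\log n)+\tfrac12\|B-A\|.$$
Initially $\|B-A\|\le\sqrt m$, so $\lceil\log_2m\rceil$ steps suffice. $\blacksquare$

We turn to the main loop. Let $B$ have unit columns, and put
$$\Delta=A-B,\qquad\sigma=\|\Delta\|,\qquad\delta=\max_i\|\Delta_i\|\le\sigma.$$
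Assume that $\sigma=O(1/\log n)$. Then $\|B_S^TB_S-I\|\le2/3$ for every support. Hence the pseudoinverse satisfies $\|B_S^\dagger\|^2\le3$, and the orthogonal projector $P$ onto the span of $B_S$ satisfies
$$P\preceq3BDB^T,\qquad\|\mathbf EP\|=O(\rho).\tag{2}$$
An *ideal step* is an update in which each sample is decoded as $z_S=B_S^\dagger y$, with $z=0$ outside $S$. A superscript $+$ marks quantities after an ideal step.

**Lemma 10.** *For an ideal step on a fresh batch, whp*
$$\Delta^+=\Delta(I-\eta Q)+\eta\,\mathbf E[P\Delta D]+W,\qquad\|W\|=O(\sigma/\log n).$$

**Proof.** We may assume $\sigma>0$. Since $y=Bx+\Delta x$, the residual $r=y-Bz$ and the decoding error are
$$r=(I-P)\Delta x,\qquad(z-x)_S=B_S^\dagger\Delta x.$$
Conditioning on $S$ gives $\mathbf E[rx^T]=\Delta Q-\mathbf E[P\Delta D]$, and also
$$\mathbf E[rr^T]\preceq2\Delta Q\Delta^T+2\sigma^2\,\mathbf EP,\qquad\mathbf E[(z-x)(z-x)^T]\preceq3\sigma^2Q.$$
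By (2), both right-hand sides have norm $O(\rho\sigma^2)$. In particular $\|\mathbf Ezz^T\|=O(\rho)$. Inequality (1) now gives
$$\|\mathbf E[r(z-x)^T]\|=O(\rho\sigma^2),\qquad\|\mathbf E[rz^T]\|=O(\rho\sigma).$$

Let $g=\widehat{\mathbf E}[rz^T]$. Lemma 5 with $X=r/\sigma$, $Y=z$ and $R=O(k\log n)$ gives $\|g-\mathbf E[rz^T]\|=O(\rho\sigma/\log n)$. So $\Delta-\eta g$ has the claimed form, and $\|\eta g\|=O(\sigma)$.

It remains to account for the normalization. Whenever $z_i\ne0$, the residual is orthogonal to $B_i$. Hence $g_i\perp B_i$, and
$$\|B_i+\eta g_i\|^2=1+\|\eta g_i\|^2.\tag{3}$$
Normalizing therefore changes $B+\eta g$ by $O(\sigma^2)$ in spectral norm. $\blacksquare$

## 4 Analysis of the Neural Algorithm

In Lemma 10 the term $\Delta(I-\eta Q)$ contracts and $W$ is small. We bound the remaining term, first column by column and then in spectral norm.

### 4.1 Making Progress

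Let $P_*$ be the projector onto the span of $A_S$.

**Lemma 11.** *Column $i$ of $\mathbf E[P\Delta D]$ has norm $o(\rho)\|\Delta_i\|$, and the same holds with $P_*$ in place of $P$. Consequently, in the setting of Lemma 10, whp*
$$\delta^+\le(1-a)\delta+o(\sigma).$$

**Proof.** Since $A_i$ and $B_i$ are unit vectors, $|\langle B_i,\Delta_i\rangle|=|\langle A_i,\Delta_i\rangle|=\|\Delta_i\|^2/2$. By Cauchy–Schwarz and (2),
$$\begin{aligned}\|\mathbf E[\mathbf 1_{i\in S}P\Delta_i]\|^2&\le q_i\,\mathbf E[\mathbf 1_{i\in S}\,\Delta_i^TP\Delta_i]\\&\le3q_i\Big(q_i\langle B_i,\Delta_i\rangle^2+\sum_{j\ne i}q_{ij}\langle B_j,\Delta_i\rangle^2\Big)\\&=O(\rho^2)(\delta^2+\rho)\|\Delta_i\|^2.\end{aligned}$$
Both $\delta$ and $\rho$ are $o(1)$. For $P_*$, replace $B$ by $A$ in this calculation. The bound on $\delta^+$ follows from Lemma 10. $\blacksquare$

### 4.2 Maintaining Nearness

**Lemma 12.** *There is a constant $C_1$ such that, in the setting of Lemma 10, whp*
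$$\sigma^+\le(1-a)\sigma+C_1\delta+o(\sigma).$$

**Proof.** Use (1) with $X=P$ and $Y=D\Delta^T$. Then use (2), and Lemma 6 with $M=\Delta^T\Delta$:
$$\|\mathbf E[P\Delta D]\|^2\le\|\mathbf EP\|\cdot\|\mathbf E[D\Delta^T\Delta D]\|=O(\rho^2)(\delta^2+\sigma^2/\log n).$$
Substitute this into Lemma 10. $\blacksquare$

### 4.3 Reusing Samples

**Lemma 13.** *Whp over one batch, the following holds simultaneously for all $B$ with unit columns and $\|\Delta\|_F\le n^{-2}$. Thresholding finds the support of every sample in the batch, and the ideal step on the batch satisfies $\|\Delta^+\|_F\le(1-a/2)\|\Delta\|_F$.*

**Proof.** We condition on two events, neither of which involves $B$.

The first is that every sample in the batch has $\|x\|^2=O(k\log n)$ and $\|A^Ty-x\|_\infty\le C/4$. This holds whp by Lemma 8. It implies $\|\Delta^Ty\|_\infty=o(1)$, so thresholding succeeds.

For the second, consider the linear map $\mathcal H(M)=(I-P_*)Mxx^T$ on $n\times m$ matrices with the Frobenius norm. Its matrix is $XX^T$, where $X=x\otimes(I-P_*)$. We have $\|X\|\le\|x\|$ and $\mathbf EXX^T\preceq Q\otimes I$. By Lemma 5, whp $\widehat{\mathbf E}\mathcal H-\mathbf E\mathcal H$ has operator norm $O(\rho/\log n)$.

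Now take any $B$ as in the statement. Since $A_S$ and $B_S$ are well conditioned, $\|P-P_*\|=O(\sigma)$ and $\|z-x\|=O(\sigma\|x\|)$. So every sample satisfies $\|rz^T-\mathcal H(\Delta)\|_F=O(\sigma^2k\log n)$. After multiplication by $\eta$ this is $O(\sigma^2m\log n)=o(\|\Delta\|_F)$. Hence, up to an error $o(\|\Delta\|_F)$ in Frobenius norm, $\eta g$ equals
$$\eta\,\mathbf E\mathcal H(\Delta)=\eta\Delta Q-\eta\,\mathbf E[P_*\Delta D].$$
By Lemma 11 the last term also has Frobenius norm $o(\|\Delta\|_F)$. By (3), normalization contributes at most $\|\eta g\|_F^2=O(\|\Delta\|_F^2)$. Thus $\|\Delta^+\|_F\le(1-a+o(1))\|\Delta\|_F$. $\blacksquare$

### 4.4 Proof of Theorem 7

We first compare an actual step with an ideal one. When $\widehat S=S$, each pass of the decoder multiplies $z_S-B_S^\dagger y$ by $I-B_S^TB_S$, which has norm at most $2/3$. So the two updates differ by $n^{O(1)}(2/3)^{J_s}$ before normalization. By (3), normalization at most doubles this difference. We choose $J_s$ so that the result is at most $n^{-10}2^{-s}$ in Frobenius norm.

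Define the potential $\Phi=\sigma+(2C_1/a)\delta$. By Lemmas 11 and 12, an ideal step on a fresh batch gives, whp,
$$\Phi^+\le(1-a+o(1))\sigma+(1-a/2)(2C_1/a)\delta\le(1-a/2)\Phi.$$
By Lemma 9, $\Phi_0\le C_2/\log n$ for a constant $C_2\ge1$. We claim that whp
$$\Phi_s\le\frac{C_2}{\log n}(1-a/4)^s\qquad\text{for all }s\le T_0.$$
Suppose this holds for some $s<T_0$. The batch at step $s$ is independent of $B^s$, so Lemmas 8 and 10 apply. Hence $\Phi_{s+1}\le(1-a/2)\Phi_s+O(n^{-10}2^{-s})$, which gives the claim for $s+1$. Since $\|\Delta\|_F\le\sqrt m\,\Phi$, the theorem holds for $s\le T_0$.

Choose $T_0$ so that $\sqrt m(1-a/4)^{T_0}\le n^{-2}$. On the single event of Lemma 13, induction over all $s\ge T_0$ gives
$$\|B^{s+1}-A\|_F\le(1-a/2)\|B^s-A\|_F+n^{-10}2^{-s}\le\sqrt m(1-a/4)^{s+1}.\qquad\blacksquare$$

## 5 Initialization

Fix a sample $u=A\alpha$ with support $U$, which we call an *anchor*. We will compute a matrix whose top eigenvectors approximately span $A_U$.

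For a symmetric $n\times n$ matrix $G$ and a batch of independent pairs of samples $(y,y')$, define
$$\widehat{\mathcal T}(G)=\frac\theta\rho\,\widehat{\mathbf E}\Big[(y^TGy-y'^TGy')\,yy^T-(y^TGy')(yy'^T+y'y^T)\Big],$$
where $\theta>0$ is a small constant. This estimates the fourth cumulant of $y$, viewed as an operator on matrices, a standard object in independent component analysis (see [DCC07]). Put
$$\omega=\max(1,k/\sqrt m),\qquad L=\lceil\log_2\omega\rceil,$$
and let $J$ be a sufficiently large multiple of $\log n$.

> **Algorithm 2: Reweighting by an Anchor $u$**
>
> **In case (a)** of Theorem 3, return $M_u=\rho^{-1}\widehat{\mathbf E}[\min(\langle u,y\rangle^2,\log^3n)\,yy^T]$.
>
> **In case (b)**, set $G_0=uu^T$. For $l=0,\dots,L-1$:
>
> - Set $R_{l,0}=G_l$.
> - Set $R_{l,j+1}=R_{l,j}-\widehat{\mathcal T}(R_{l,j})$ for $j=0,\dots,J-1$.
> - Set $G_{l+1}=G_l-R_{l,J}$.
>
> Return $M_u=\widehat{\mathcal T}(G_L)$. Each call to $\widehat{\mathcal T}$ uses a new batch.

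Informally, the inner loop removes from $R$ the part that lies along the matrices $A_iA_i^T$. Subtracting what is left from $G_l$ keeps that part and discards the cross terms.

To pass from spans to columns, choose a constant $C_3\ge1$ with $q_{ij}\le C_3\rho q_i$ for all $i\ne j$. Let $t$ be the least integer with $(C_3\rho)^t\le1/(2m)$.

> **Algorithm 3: Initialization by Intersection**
>
> **Repeat** for $2^{\Theta(t)}\log n$ rounds:
>
> - Draw $t$ pools of $\lceil1/\rho\rceil$ new anchors each.
> - For each anchor $u$, let $\widehat P_u$ project onto the eigenvectors of $M_u$ with eigenvalue above $1/\log n$. All anchors share one sequence of batches.
> - For each choice $u_1,\dots,u_t$ of one anchor per pool, if $\widehat P_{u_1}\cdots\widehat P_{u_t}$ has exactly one singular value above $1/2$, record its top left singular vector.
>
> **Output** the recorded vectors, omitting any that is within distance $1/2$ of an earlier one up to sign.

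Appendix C shows that Algorithm 3 has the properties stated in Theorem 3. The main work lies in the following lemma.

**Lemma 14.** *Under either hypothesis of Theorem 3, with batches of size $\widetilde O(m+k^2)$, whp there are numbers $w_i=\Omega(1)$ such that*
$$\Big\|M_u-\sum_{i\in U}w_iA_iA_i^T\Big\|=O(\log^{-2}n).$$

Let $\beta=A^Tu$ and $c_i=\mathbf E\xi_i^4=\Theta(1)$. By Lemma 8 with $B=A$, whp
$$\begin{gathered}|U|=O(k),\qquad\|\beta\|_\infty^2=O(\log n),\qquad\|u\|^2+\|\beta\|^2=O(k\log n),\\\|\beta-\alpha\|_\infty=O(\nu\sqrt{k\log n}),\qquad\max_i|\beta_i^2-\alpha_i^2|=O(\log^{-2}n).\end{gathered}\tag{4}$$
We fix such an anchor. For symmetric $M$, independence of the values gives
$$\mathbf E[(x^TMx)x_i^2]=q_ic_iM_{ii}+\sum_{j\ne i}q_{ij}M_{jj},\qquad\mathbf E[(x^TMx)x_ix_j]=2q_{ij}M_{ij}\quad(i\ne j).\tag{5}$$

**Proof of Lemma 14 in case (a).** By (5) with $M=\beta\beta^T$, the matrix $\rho^{-1}\mathbf E[\langle u,y\rangle^2yy^T]$ is within $O(\rho\|\beta\|^2)=O(\log^{-5}n)$ of $A\,\mathrm{diag}(q_ic_i\beta_i^2/\rho)A^T$. By (4) it has the required form, with $w_i=q_ic_i\alpha_i^2/\rho$.

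Next we bound the effect of clipping the weight. By (4) and $k\nu\le1$, whp
$$\langle u,y\rangle^2=O(\log n)\|\beta_S\|^2=O(\log^2n)(1+|S\cap U|).$$
On this event, clipping lowers the weight by at most $O(\log^2n)\phi$, where $\phi=|S\cap U|\cdot\mathbf 1_{|S\cap U|\ge2}$. The complementary event contributes negligibly, by Cauchy–Schwarz. For every $j$ we have $\phi\le2|(S\cap U)\setminus\{j\}|$, so $\mathbf E[\phi\mathbf 1_{j\in S}]=O(k\rho^2)$. Since $\mathbf E[\phi\,yy^T]=A\,\mathbf E[\phi D]A^T$, clipping changes the expectation of $M_u$ by $O(k\rho\log^2n)=O(\log^{-4}n)$.

Finally, Lemma 5 with $X=Y=y$ bounds the sampling error by $O(\log^4n\sqrt{m/p})$. It suffices to take $p=\lceil m\log^{12}n\rceil$. $\blacksquare$

**Proof of Lemma 14 in case (b).** Put
$$b=\log^9n,\qquad\varepsilon=b^{-8},\qquad p=\lceil m\omega^2/\varepsilon^3\rceil=\widetilde O(m+k^2).$$
Choose $c_0$ so that $\rho\le k\nu^2\le\varepsilon^3$.

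For symmetric $G$, let $d(G)\in\mathbb R^m$ have entries $A_i^TGA_i$, and let $|G|_\infty=\max_{i,j}|A_i^TGA_j|$. We use the two norms
$$\tau(G)=\frac{\omega}{\sqrt m}\|G\|_F+\sqrt\rho\,\max_i\|GA_i\|+\sqrt\rho\,\|d(G)\|+|G|_\infty,\qquad\psi(v)=\|v\|_\infty+\frac{\|v\|}{\sqrt k}.$$
The vector $d(G)$ is the signal in the weight $y^TGy$, and $\tau(G)$ controls the fluctuations of the weight. Precisely, Lemma 19 in Appendix B shows that for fixed $G$, whp
$$|y^TGy-y'^TGy'|+|y^TGy'|=O(\log^2n)\,\tau(G).\tag{6}$$
Since $d(G_0)_i=\beta_i^2$, the bounds (4) give
$$\psi(d(G_0))\le b,\qquad\tau(G_0)\le b\,\omega^2.\tag{7}$$
Our aim is to bring $\tau$ down to $\widetilde O(\omega)$ while preserving $d$.

Define
$$\Lambda=\mathrm{diag}\Big(\frac{q_ic_i-3q_i^2}{\rho}\Big),\qquad K=\Lambda+\Xi,\qquad H=(A^TA)\circ(A^TA).$$
The matrices $K$ and $H$ are symmetric, with absolute row sums $O(1)$. We choose the constant $\theta$ so that $\theta\|H\|\|K\|\le1$. Then the numbers $\lambda_i=\theta\Lambda_{ii}$ lie in $[\Omega(1),1]$. Let
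$$\mathcal T(G)=\theta A\,\mathrm{diag}(Kd(G))A^T,\qquad F=\theta HK,$$
so that $d(\mathcal T(G))=F\,d(G)$.

**Claim 15.** *For fixed symmetric $G$, whp the error $Z=\widehat{\mathcal T}(G)-\mathcal T(G)$ satisfies*
$$\|Z\|\le\frac{\varepsilon\,\tau(G)}{\omega},\qquad|Z|_\infty\le\frac{\varepsilon\,\tau(G)}{\omega\sqrt k},\qquad\tau(Z)\le4\varepsilon\,\tau(G).$$

*Proof.* Let $M=A^TGA$. The bracket in the definition of $\widehat{\mathcal T}$ has expectation
$$A\Big(\mathbf E[(x^TMx)xx^T]-\mathrm{tr}(MQ)\,Q-2QMQ\Big)A^T.$$
By (5), this gives $\mathbf E\widehat{\mathcal T}(G)=\mathcal T(G)+2\theta A(\Xi\circ M)A^T$. The last term has spectral norm
$$O\Big(\frac{\|G\|_F}{m}\Big)=O\Big(\sqrt\rho\cdot\frac{\tau(G)}{\omega\sqrt k}\Big),$$
and $\sqrt\rho=o(\varepsilon)$.

For the sampling error, apply Lemma 5 to each of the three rank-one terms, with the weight rescaled according to (6). Taking $X,Y\in\{y,y'\}$ and $R=O(k\log n)$ bounds the spectral norm by $O(\tau(G)\log^3n\sqrt{m/p})$. Taking $X$ and $Y$ to be inner products of $y$ or $y'$ with $A_i$ and $A_j$, and $R=O(\log n)$, bounds $|\cdot|_\infty$ by $O(\tau(G)\log^3n\sqrt{m/(kp)})$. By our choice of $p$, the first two inequalities follow.

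For the third, use $\|Z\|_F\le\sqrt m\|Z\|$ and $\|d(Z)\|\le\sqrt m|Z|_\infty$. Each of the four terms of $\tau(Z)$ is then at most $\varepsilon\tau(G)$. $\square$

The errors pass through as many as $O(\log^2n)$ later calls, so we cannot afford to lose a constant factor in each. The matrix $F$ need not be close to diagonal in spectral norm. The next claim shows that bounded polynomials in $F$ are nevertheless close to diagonal row by row. Let $h(\lambda)=1-(1-\lambda)^J$.

**Claim 16.** *Let $f(\lambda)=(1-\lambda)^jh(\lambda)^l$ with $j\le2J$ and $l\le L$. Then for every vector $v$,*
$$\|f(F)v-f(\theta\Lambda)v\|_\infty\le b\,\nu\|v\|,\qquad\psi(f(F)v)\le b\,\psi(v).$$

*Proof.* The matrix $H$ is positive semidefinite by the Schur product theorem. The matrix $\rho K+2Q^2$ is the covariance matrix of $(x_1^2,\dots,x_m^2)$, so $K\succeq-O(\rho)I$. Hence the symmetric matrix $F_0=\theta H^{1/2}KH^{1/2}$ has its spectrum in an interval $\mathcal I=[-O(\rho),1]$. Since $J\rho=o(1)$, we have $|h|\le1$ and $|f|\le2$ on $\mathcal I$. The degree of $f$ is at most $\ell=J(L+2)=O(\log^2n)$.

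Let $g$ be any polynomial of degree at most $\ell$, and put $g_1(\lambda)=(g(\lambda)-g(0))/\lambda$. Markov's inequality for polynomials gives $\sup_{\mathcal I}|g'|\le2\ell^2\sup_{\mathcal I}|g|$. By the mean value theorem, $g_1$ obeys the same bound. From the identity $g(F)=g(0)I+\theta H^{1/2}g_1(F_0)H^{1/2}K$ we get
$$\|g(F)\|\le3\ell^2\sup_{\mathcal I}|g|.\tag{8}$$

The rows of $\Xi$ have norm $O(m^{-1/2})$, and those of $H-I$ have norm at most $\nu\|A\|$. So the rows of $F-\theta\Lambda=\theta(\Xi+(H-I)K)$ have norm $O(\nu)$. Fix $i$ and write $f(\lambda)-f(\lambda_i)=(\lambda-\lambda_i)g(\lambda)$. Markov's inequality gives $\sup_{\mathcal I}|g|\le4\ell^2$. Then (8) yields
$$\|e_i^T(f(F)-f(\lambda_i)I)\|=\|e_i^T(F-\theta\Lambda)\,g(F)\|=O(\nu\ell^4).$$
This proves the first inequality. Together with (8) for $f$, and $\nu\sqrt k\le1$, it gives $\psi(f(F)v)=O(\ell^4)\psi(v)$. This proves the second. $\square$

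The input to each call is independent of the batch used by that call. So whp Claim 15 holds for all calls, and we assume this from now on.

**Claim 17.** *We have $\tau(G_L)\le7b^4\omega$, $\ \psi(d(G_L))\le2b^2$ and $\|d(G_L)-d(G_0)\|_\infty=O(1/b)$.*

*Proof.* If $k\le\sqrt m$, then $L=0$ and the claim follows from (7). Otherwise $\omega=k/\sqrt m$ and $\sqrt\rho=\omega/\sqrt k$. For any vector $v$, the definition of $\tau$ gives
$$\tau(A\,\mathrm{diag}(v)A^T)=O(\sqrt\rho\|v\|+\|v\|_\infty)=O(\omega\,\psi(v)).$$
Also $\psi(Kv)=O(\psi(v))$ and $\psi(d(Z))\le2\sqrt{m/k}\,|Z|_\infty$. By Claim 15, a call with input $R$ and error $Z$ therefore satisfies
$$\tau(\widehat{\mathcal T}(R))\le b\,\omega\,\psi(d(R))+4\varepsilon\tau(R),\qquad\psi(d(Z))\le\frac{2\varepsilon\,\tau(R)}{\omega^2}.\tag{9}$$

Let $Z_{l,j}$ be the error of the call on $R_{l,j}$. Then
$$d(R_{l,j+1})=(I-F)\,d(R_{l,j})-d(Z_{l,j}),$$
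$$d(G_{l+1})=h(F)\,d(G_l)+\sum_{j<J}(I-F)^{J-1-j}d(Z_{l,j}).$$
Write $R_{L,0}=G_L$. Unrolling these recurrences gives
$$d(R_{l,j})=(I-F)^jh(F)^l\,d(G_0)+\sum_Z\pm f_Z(F)\,d(Z).\tag{10}$$
The sum runs over the errors of the earlier calls, of which there are at most $JL\le b$. Each $f_Z$ is a polynomial covered by Claim 16.

We show by induction over the calls that every input $R$ satisfies
$$\psi(d(R))\le2b^2,\qquad\tau(R)\le b^5\omega^2.$$
Suppose this holds for all earlier calls. By (9) and Claim 16, the sum in (10) has $\psi$-norm at most $b\cdot b\cdot2\varepsilon b^5=2/b$. By (7), the first term of (10) has $\psi$-norm at most $b^2$. This proves the first bound.

For the second, (9) shows that every earlier call satisfies $\tau(\widehat{\mathcal T}(R))\le2b^3\omega+4\varepsilon\tau(R)$. Since $J\le b$ and $(1+4\varepsilon)^J\le2$, all inputs up to the current one satisfy
$$\tau(R_{l,j})\le2\tau(G_l)+4b^4\omega.$$
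For each completed stage, the identity $G_{l+1}=\sum_{j<J}\widehat{\mathcal T}(R_{l,j})$ then gives
$$\tau(G_{l+1})\le2b^4\omega+4\varepsilon b\big(2\tau(G_l)+4b^4\omega\big)\le\tfrac12\tau(G_l)+3b^4\omega.$$
Thus $\tau(G_l)\le2^{-l}b\,\omega^2+6b^4\omega$, and so $\tau(R_{l,j})\le2b\,\omega^2+16b^4\omega\le b^5\omega^2$. This completes the induction. Taking $l=L$ gives $\tau(G_L)\le7b^4\omega$.

Finally, by (10) and Claim 16, the vector $d(G_L)$ is within $2/b+b^2\nu\sqrt k=O(1/b)$ of $h(\theta\Lambda)^Ld(G_0)$ in every coordinate. By our choice of $J$,
$$0\le1-h(\lambda_i)^L\le L(1-\lambda_i)^J\le1/n.$$
Together with (7), this proves the last assertion. $\square$

We can now finish the proof of the lemma. The output is
$$M_u=A\,\mathrm{diag}\big(\theta\Lambda d(G_L)+\theta\,\Xi d(G_L)\big)A^T+Z.$$
Claims 15 and 17 give
$$\|Z\|\le7\varepsilon b^4,\qquad\|\Xi d(G_L)\|_\infty=O(m^{-1/2}\|d(G_L)\|)=O(\sqrt\rho\,b^2).$$
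Both bounds are $O(1/b)$. By Claim 17 and (4), $d(G_L)_i=\alpha_i^2+O(\log^{-2}n)$ for every $i$. So the lemma holds with $w_i=\lambda_i\alpha_i^2$. $\blacksquare$

## Conclusions

Near the solution, a neural update rule learns the dictionary exactly from a nearly linear number of samples, even at nearly linear sparsity. The main open question is whether efficient initialization really needs $k^2$ samples. The same threshold appears in low-degree lower bounds for finding a planted sparse vector [MW21] and, at $k\approx n$, for independent component analysis [AY23]. Those are different problems, and we claim no reduction. It would also be good to reduce the exponent $c_0$, to allow noise and $m\gg n$, and to analyze a random start in our model.

## Appendix A: Threshold Decoding

The argument is essentially the one in [AGMM15], where it is also observed that thresholding can succeed beyond sparsity $\sqrt n$.

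**Proof of Lemma 8.** Condition on a support with $|S|=O(k)$. Then
$$\langle B_i,y\rangle-x_i=\sum_{j\in S}\big(\langle B_i-A_i,A_j\rangle+\mathbf 1_{j\ne i}\langle A_i,A_j\rangle\big)\xi_j.$$
The vector of coefficients has norm at most $\|A\|\delta+\nu\sqrt{|S|}$. A subgaussian tail bound and a union bound over $i$ prove the first assertion. The second follows from $\nu\sqrt k=O^*(1/\sqrt{\log n})$ and $|\xi_i|\ge C$. $\blacksquare$

## Appendix B: Random Supports

In this appendix the support is product-like, and $S,S'$ are independent supports. An event that holds whp under the product law of Definition 1 also holds whp under the true law, because its failure probability grows by a factor of at most $n^{O(1)}$.

We use the matrix Chernoff bound [Tro12] in the following form. Suppose $V$ contains each index independently with probability $O(\rho)$, and $Y_1,\dots,Y_m$ are fixed positive semidefinite matrices of polynomial size. Then whp
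$$\Big\|\sum_{j\in V}Y_j\Big\|=O\Big(\rho\Big\|\sum_jY_j\Big\|+\log n\cdot\max_j\|Y_j\|\Big).\tag{11}$$
The next lemma uses the standard method of decoupling by a random partition (see [Tro08]).

**Lemma 18.** *Let $M$ be a fixed symmetric $m\times m$ matrix, $M^\circ$ its off-diagonal part, and $\|M\|_{\max}=\max_{i,j}|M_{ij}|$. Whp both $N=D_SMD_{S'}$ and $N=D_SM^\circ D_S$ satisfy*
$$\|N\|=O\big(\sqrt\rho\,\|M\|+\sqrt{k\log n}\,\|M\|_{\max}\big),$$
$$\|N\|_F=O(\log n)\big(\rho\|M\|_F+\sqrt\rho\,\max_i\|M_i\|+\|M\|_{\max}\big).$$

**Proof.** First let $N=D_VMD_{V'}$, where $V$ and $V'$ are independent sets of the kind in (11). Condition on $V$ and apply (11) to $Y_j=(D_VM_j)(D_VM_j)^T$. This proves the first bound on the event $|V|=O(k)$. For the second, apply (11) to scalars:
$$\begin{aligned}\|N\|_F^2&=O\big(\rho\|D_VM\|_F^2+\log n\cdot\max_j\|D_VM_j\|^2\big),\\\|D_VM\|_F^2&=O\big(\rho\|M\|_F^2+\log n\cdot\max_i\|M_i\|^2\big),\\\|D_VM_j\|^2&=O\big(\rho\|M_j\|^2+\log n\cdot\|M\|_{\max}^2\big).\end{aligned}$$
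Under the true law whp $|S|=O(k)$, so both bounds hold for $D_SMD_{S'}$.

Now let $\pi$ be a uniformly random subset of $[m]$. Then
$$D_SM^\circ D_S=4\,\mathbf E_\pi[D_{S\cap\pi}MD_{S\setminus\pi}].$$
For fixed $\pi$, the sets $S\cap\pi$ and $S\setminus\pi$ are independent under the product law. So the matrix inside the expectation satisfies both bounds whp. By Markov's inequality, whp over $S$ the bounds fail for at most a $1/m\le\rho$ fraction of the sets $\pi$. These contribute at most $4\rho\|M\|$ to the spectral norm and $4\rho\|M\|_F$ to the Frobenius norm. $\blacksquare$

Taking $M=A^TA-I$ and using $\rho\le k\nu^2$, we find that whp
$$\|D_S(A^TA-I)D_S\|+\|D_S(A^TA-I)D_{S'}\|=O(\nu\sqrt{k\log n}).\tag{12}$$
The right-hand side is at most $1/2$ by our standing assumption on $k$. The rows of $\Xi$ have norm $O(m^{-1/2})$. So product-like supports satisfy Condition 3.

**Lemma 19.** *For every fixed symmetric $G$, inequality (6) holds whp.*

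**Proof.** Let $M=A^TGA$, and let $d=d(G)$ be its diagonal. Since $\rho\le\omega/\sqrt m$, each of $\rho\|M\|_F$, $\sqrt\rho\max_i\|M_i\|$, $\sqrt\rho\|d\|$ and $\|M\|_{\max}$ is $O(\tau(G))$. By Lemma 18, and by (11) applied to the numbers $d_i^2$, whp the three matrices $D_SMD_S$, $D_{S'}MD_{S'}$ and $D_SMD_{S'}$ have Frobenius norm $O(\tau(G)\log n)$.

The Hanson–Wright inequality [RV13] implies that a quadratic form with matrix $N$, in independent centered $O(1)$-subgaussian variables, is whp within $O(\|N\|_F\log n)$ of its mean. We apply it conditionally on $S$ and $S'$. It shows that $y^TGy$, $y'^TGy'$ and $y^TGy'$ are within $O(\tau(G)\log^2n)$ of $\sum_{i\in S}d_i$, $\sum_{i\in S'}d_i$ and $0$, respectively.

Under the product law, $\sum_{i\in S}d_i-\sum_{i\in S'}d_i$ is a sum of independent centered terms. By Bernstein's inequality it is whp
$$O\big(\sqrt{\rho\log n}\,\|d\|+\|d\|_\infty\log n\big)=O(\tau(G)\log n).$$
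This bound transfers to the true law. $\blacksquare$

## Appendix C: Analysis of Initialization

**Proof of Theorem 3.** Since $\rho\le1/\log n$, we have $t=O(\log n/\log\log n)$. If $k\le\sqrt m$, then $t\le3$. In either case $2^{O(t)}=O(k)$. Put $\zeta=\log^{-2}n$ and $\Gamma=A^TA$.

*Every recorded vector is close to a column.* Whp Lemma 14 holds for all anchors, and the supports $U,U'$ of any two anchors, equal or distinct, satisfy
$$\|D_U\Gamma D_{U'}-D_UD_{U'}\|=O(\zeta).\tag{13}$$
In case (a) this holds because the left-hand side is $O(k\nu)$. In case (b) it follows from (12).

The main term in Lemma 14 has range $\mathrm{span}(A_U)$, and its nonzero eigenvalues are $\Omega(1)$. By the Weyl and Davis–Kahan theorems, $\widehat P_u$ is within $O(\zeta)$ of the projector onto this span. By (13), that projector is within $O(\zeta)$ of $AD_UA^T$. Hence $\widehat P_{u_1}\cdots\widehat P_{u_t}$ is within $O(t\zeta)$ of
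$$A\,(D_{U_1}\Gamma D_{U_2})(D_{U_2}\Gamma D_{U_3})\cdots(D_{U_{t-1}}\Gamma D_{U_t})\,A^T.$$
Let $V=U_1\cap\dots\cap U_t$. Applying (13) to each factor gives
$$\|\widehat P_{u_1}\cdots\widehat P_{u_t}-A_VA_V^T\|=O(t\zeta)=O(1/\log n).$$
The matrix $A_VA_V^T$ has $|V|$ nonzero singular values, all equal to $1+o(1)$. So a vector is recorded exactly when $V$ is a singleton $\{i\}$. By Wedin's theorem, it is then within $O(1/\log n)$ of $\pm A_i$.

*Every column is recorded.* Fix $i$. A pool contains an anchor whose support includes $i$ with probability $1-(1-q_i)^{\lceil1/\rho\rceil}=\Omega(1)$. So all $t$ pools of a round do so with probability $2^{-O(t)}$. Condition on this event, and take the first such anchor in each pool. Their supports are independent, each distributed as $S$ given $i\in S$. The probability that they all contain a common second index is at most $m(C_3\rho)^t\le1/2$. Thus each round contains a tuple with $V=\{i\}$ with probability $2^{-O(t)}$, and whp some round does.

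Distinct columns are at distance greater than $1$, even up to sign. Hence the output contains exactly one vector for each column.

*Cost.* The number of anchors is $2^{O(t)}t\lceil1/\rho\rceil\log n=\widetilde O(m)$. They share $O(\log^2n)$ batches of size $\widetilde O(m+k^2)$. This gives the bound on the total number of samples $p$. Computing all the $M_u$ and their eigenvectors takes time $\widetilde O(mn^2p)$.

By the minimality of $t$, a round has $\lceil1/\rho\rceil^t\le2^{O(t)}m/\rho$ tuples. So there are $\widetilde O(m^2)$ tuples in all. Each projector has rank $O(k)$, so a tuple can be processed in time $\widetilde O(nk^2)$. The total is again $\widetilde O(mn^2p)$. $\blacksquare$

## Appendix D: Sample Complexity

**Proof of Lemma 5.** Let $N$ equal $wXY^T$ when the three high probability bounds hold, and zero otherwise. Then
$$\|N\|\le R,\qquad NN^T\preceq R\,XX^T,\qquad N^TN\preceq R\,YY^T.$$
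The matrix Bernstein inequality [Tro12] says that whp
$$\|(\widehat{\mathbf E}-\mathbf E)N\|=O\big(\sqrt{v\log n/p}+R\log n/p\big),$$
where $v=\max(\|\mathbf ENN^T\|,\|\mathbf EN^TN\|)=O(\rho R)$. By the lower bound on $p$, this is $O(\sqrt{\rho R\log n/p})$.

Whp the truncation affects no sample in the batch. By Cauchy–Schwarz it changes the expectation by at most $n^{O(1)-c/2}$, which is negligible for large $c$. $\blacksquare$

**Proof of Theorem 4.** Write $A=\mathcal OA^0$, where $\mathcal O$ is a uniformly random orthogonal matrix. We reveal to the algorithm the matrix $A^0$ and the coefficient vectors of its $p\le m/(2\|A\|^2)$ samples. Let $V$ be the span of the corresponding vectors $A^0x$, and let $P_V$ be the projector onto it. Since $m=\|A\|_F^2\le n\|A\|^2$, we have $\dim V\le p\le n/2$. Also
$$\sum_i\|P_VA^0_i\|^2\le p\|A\|^2\le m/2.$$
So for some $i$, the vector $v=(I-P_V)A^0_i$ has $\|v\|^2\ge1/2$.

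Given all the data, the subspace $(\mathcal OV)^\perp$ is known. The projection $\mathcal Ov$ of $A_i$ onto it is uniform on a sphere of radius $\|v\|$, in dimension at least $n/2$. A ball of radius $1/2$ meets this sphere in a cap of angular radius at most $\pi/4$, which has measure $e^{-\Omega(n)}$. A union bound over the $m$ output columns and their signs completes the proof. $\blacksquare$

## Appendix E: Neural Implementation

Algorithm 1 runs on the three-layer network of [OF97, AGMM15]. An input layer holds $y$, a middle layer holds the residual $r=y-Bz$, and a top layer holds $z$. The synapses between the last two layers store $B$.

On the first upward pass, a top neuron becomes active if its input reaches $C/2$ in magnitude. Inactive neurons stay silent for the rest of that sample. Activity then circulates between the two layers, and each active neuron adds its input $\langle B_i,r\rangle$ to its value. The synapse $B_{ji}$ accumulates the Hebbian product $r_jz_i$. After a batch the accumulated change is applied, and each top neuron rescales its incoming weights. In the warm-up the downward pass is switched off, and the accumulated products replace the weights.

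Reusing the last batch requires the ability to replay it. A network without that ability can keep drawing fresh batches of $\widetilde O(m)$ samples. The first part of the proof of Theorem 7 then gives the same rate of convergence for any polynomial number of steps. We make no claim of neural plausibility for Algorithms 2 and 3.
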